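# On the Constrained Least-cost Cycle Problem: a Quasi-polynomial Bicriteria Approximation Scheme for Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Least-cost Cycle (CLC) problem asks for a cheapest simple cycle through a given vertex whose weight lies in a window $[W_1,W_2]$. O'Hara, Ramanujan and Damoulas introduced it to plan running routes that avoid air pollution. They showed that it has no approximation algorithm unless $\mathcal P=\mathcal{NP}$, and turned to heuristics.

We prove that on undirected planar graphs, slightly widening the window allows a near-optimal solution in quasi-polynomial time. For every $\varepsilon\in(0,1]$ and every feasible instance, our deterministic algorithm finds in time $n^{O(\varepsilon^{-1}\log^3 n)}$ a simple cycle through the given vertex with cost at most $(1+\varepsilon)\mathrm{OPT}$ and weight in $[(1-\varepsilon)W_1,(1+\varepsilon)W_2]$. Costs and weights are arbitrary non-negative integers. The time remains quasi-polynomial with polylogarithmically many criteria, waypoints and designated non-planar edges. The proof shows that every cycle through the given vertex can be changed, on a small fraction of its length, into one that a dynamic programme can represent.

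## 1 Introduction

Many journeys in a city are made for exercise, so a shorter route is not a better one. A runner who asks for ten kilometres wants about ten kilometres, wants to finish at home, and does not want to pass through the same place twice. Among all such routes, the runner would prefer the one with the cleanest air.

O'Hara, Ramanujan and Damoulas [18] modelled this request as the Constrained Least-cost Cycle (CLC) problem. Each road has a weight (its length) and a cost (the pollution inhaled along it). The task is to find a least-cost simple cycle through an origin with total weight between $W_1$ and $W_2$. They ruled out any approximation factor on general graphs, and proposed heuristics based on Suurballe's algorithm. A later paper [19] gives further heuristics and a branch-and-cut method for the version with only a lower threshold. Gemsa et al. [12] give heuristics for the related problem of jogging routes of prescribed length.

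Road networks are close to planar, and a runner will tolerate a small error in distance. This paper asks whether those two facts make a guarantee possible. To our knowledge, no bicriteria approximation for CLC on planar graphs has been published, even with large constant factors.

**Table 1:** CLC and related problems on planar graphs, for fixed $\varepsilon$.

| Problem | Simple cycle | Costs | Window | Guarantee | Time |
|---|---|---|---|---|---|
| TSP [13] | no | yes | no | $1+\varepsilon$ | polynomial |
| Tour of at least $q$ vertices [15] | no | yes | no | $1+\varepsilon$ | randomised polynomial |
| Longest cycle [7] | yes | no | no | exact | $2^{O(\sqrt n)}$ |
| Cycle through $t$ given vertices [10] | yes | no | no | exact | $2^{O(\sqrt t\log t)}n$ |
| CLC heuristics [18] | yes | yes | yes | none | polynomial |
| CLC, this paper | yes | yes | widened by $1\pm\varepsilon$ | $1+\varepsilon$ | $n^{O(\log^3 n)}$ |

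CLC is close to the Travelling Salesman Problems with Profits [8], and Table 1 compares it with some of its relatives. Several of these have approximation schemes on planar graphs [4, 6, 13, 15]. Those schemes do not apply to CLC, for two reasons. First, they work in the shortest-path metric and repair a tour by adding detours, which repeats vertices. Second, they replace parts of a tour by shorter paths, which can destroy a lower bound on its weight. Exact methods for simple cycles [7] avoid both difficulties, but take time exponential in $\sqrt n$.

The closest earlier technique is that of Gahlawat, Rathod and Zehavi [10], who build on Adler et al. [1]. They show that a cycle through $t$ terminals of a planar graph can be rerouted to enter only $O(\log t)$ layers of a terminal-free family of concentric cycles. We prove a version of this for an annulus. Rerouting alone does not solve CLC, because the concentric cycles may be far more expensive, or far longer, than the optimal route. The main new step is to find concentric cycles that are cheap compared with a route we do not know.

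We make the following contributions. Section 2 states the approximation scheme for planar and nearly planar graphs. Section 3 shows that the window has to be widened and that the graph has to be restricted. Section 4 turns a fractional form of the connectivity relaxation of [18] into polynomially many balanced separators. One of them consists of edges that the unknown route rarely uses, together with cheap concentric cycles. Section 5 reroutes along these cycles and completes the algorithm. Section 6 applies the result to several pollutants, to tours with profits and to paths.

We also use the separator construction of Lipton and Tarjan [16], Baker's layering [3] in the dual form of Klein [13], and Arora's plan of patching followed by dynamic programming [2]. Duality has been used before to find separators that suit an unknown solution, in parameterised algorithms [9, 17] and in metric embeddings [15].

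## 2 Problem definition

Throughout, $G$ is a simple undirected graph on $n\ge3$ vertices, and $\mathbb N$ includes zero. A *cycle* is always simple, and we identify it with its edge set. For a function $f$ on edges we write $f(F)=\sum_{e\in F}f(e)$. Running times omit a factor polynomial in the length of the input.

**Definition 1.** An instance of CLC consists of $G$, functions $w,c:E(G)\to\mathbb N$, an origin $s^\star$ and thresholds $W_1\le W_2$. A cycle $C$ through $s^\star$ is *weight-feasible* if $W_1\le w(C)\le W_2$. The least cost of a weight-feasible cycle is denoted by $\mathrm{OPT}$.

Our main theorem approximates all cycles through a set of required vertices at once, from above and from below, in each of several criteria.

**Theorem 1.** *Suppose we are given $G$, a set $U$ of $k$ vertices such that $G-U$ is planar, a non-empty set $R\subseteq U$, functions $f_1,\dots,f_d:E(G)\to\mathbb N$ and a rational $\varepsilon\in(0,1]$. In deterministic time*
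$$n^{O\left((k+d\varepsilon^{-1}\log n)\log^2 n\right)}$$
*we can compute a list of cycles, each visiting all of $R$, with the following property. For every cycle $C$ visiting all of $R$, some listed cycle $C'$ satisfies*
$$(1-\varepsilon)f_i(C)\le f_i(C')\le(1+\varepsilon)f_i(C)\qquad\text{for all } i\in[d].$$

**Corollary 1.** *Given a planar instance of CLC that has a weight-feasible cycle, we can find in time $n^{O(\varepsilon^{-1}\log^3n)}$ a cycle $C'$ through $s^\star$ with*
$$c(C')\le(1+\varepsilon)\mathrm{OPT}\qquad\text{and}\qquad(1-\varepsilon)W_1\le w(C')\le(1+\varepsilon)W_2.$$

*Proof.* Apply Theorem 1 with $U=R=\{s^\star\}$, $f_1=c$ and $f_2=w$. Return the cheapest listed cycle in the widened window. The listed cycle that approximates an optimal solution is one of the candidates. ∎

## 3 $\mathcal{NP}$-hardness

Two consequences of known results explain the form of Corollary 1.

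**Theorem 2.** *The following hold even with unit weights and zero costs.*

1. *On planar graphs, it is $\mathcal{NP}$-hard to decide whether a weight-feasible cycle exists.*
2. *Fix $\kappa\ge1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds a cycle of weight at least $W_1/\kappa$ in every feasible instance on a general graph.*

*Proof.* Set $W_1=W_2=n$, so that the weight-feasible cycles are the Hamiltonian cycles. Hamiltonicity is $\mathcal{NP}$-complete on planar graphs [11], which gives the first part. An algorithm as in the second part would find a path on at least $n/\kappa$ vertices in every Hamiltonian graph. Bazgan, Santha and Tuza [5] proved that Longest Path has no constant-factor approximation on cubic Hamiltonian graphs unless $\mathcal P=\mathcal{NP}$. ∎

The underlying reductions are polynomial, so a quasi-polynomial algorithm for either task would put $\mathcal{NP}$ in quasi-polynomial time. Taking $\varepsilon<1/n$ in the first reduction also shows that Corollary 1 cannot hold with time polynomial in both $n$ and $1/\varepsilon$, unless $\mathcal P=\mathcal{NP}$.

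## 4 Relaxations

In this section, $H$ is a connected simple graph with $N\ge2$ vertices, drawn on the sphere, with lengths $\ell:E(H)\to\mathbb N$. Later, $\ell$ will be a scaled sum of all the criteria. We identify the edges of $H$ with those of its dual $H^*$, and write $\mathcal A_u$ for the set of edges at a vertex $u$.

**Definition 2.** Cycles $L_1,\dots,L_J$ of $H$ are *nested* if they are pairwise vertex-disjoint and bound closed discs $\Delta_1\supseteq\dots\supseteq\Delta_J$. The *fringe* of $L_j$ is the set of edges that have an end on $L_j$ and are not drawn within $\Delta_j$. A *seam* is a set of edges that is empty or connected in $H^*$.

Each $\mathcal A_u$ is a seam, since it is the set of edges crossed by a small circle around $u$. Likewise, the fringe of $L_j$ is a seam, since it is the set of edges crossed by a closed curve just outside $\Delta_j$.

**Definition 3.** Let $Q\ge1$ and $\lambda\ge0$ be integers. A *$(Q,\lambda)$-frame* consists of a set $Z\subseteq E(H)$ and zero, one or two *zones*. A zone is a sequence of $Q$ cycles. We require the following.

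- **(F1)** $Z$ is a union of three seams.
- **(F2)** The cycles of the zones, taken one zone after the other, are nested. Their total length is at most $\lambda$, and each has at most two edges in $Z$.
- **(F3)** Choose any one cycle from each zone. After deleting $Z$ and the fringes of the chosen cycles, every component has at most $2N/3$ vertices.

### 4.1 Degree relaxation

The connectivity relaxation of [18] forgets that a route is connected. We also forget integrality and all lower bounds, and obtain the polytope
$$P(H,\lambda)=\Big\{x\in[0,1]^{E(H)}:\ x(\mathcal A_u)\le2\ \text{ for all } u,\quad \sum_e\ell(e)x_e\le\lambda\Big\}.$$
We use its points as edge lengths in the dual graph.

**Lemma 1.** *Given a rational $x\in P(H,\lambda)$ and an integer $Q\ge1$, we can compute in polynomial time a $(Q,\lambda)$-frame with $x(Z)\le4Q+4$.*

*Proof.* Give each edge $e$ of $H^*$ length $x_e$. Let $T^*$ be a shortest-path tree rooted at any face, and let $\rho(\phi)$ be the distance of a face $\phi$ from the root. The faces at a vertex $u$ lie on a closed dual walk of length $x(\mathcal A_u)\le2$. Hence
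$$|\rho(\phi)-\rho(\phi')|\le1\quad\text{whenever $\phi$ and $\phi'$ share a vertex.}\tag{1}$$

*Step 1: a balanced separator.* The edges outside $T^*$ form a spanning tree $T$ of $H$. Choose $v$ so that every component of $T-v$ has at most $N/2$ vertices. We find two faces at $v$ whose root paths $P_1,P_2$ in $T^*$ satisfy
$$\text{every component of } H-(\mathcal A_v\cup P_1\cup P_2)\text{ has at most } 2N/3\text{ vertices.}\tag{2}$$

If $N\le3$, any choice works. Otherwise, order the components of $T-v$ cyclically by their tree edges at $v$. Some run of consecutive components has total size in $[N/3,2N/3]$. Indeed, take one component of size at least $N/3$ if there is one, and otherwise add components until the total reaches $N/3$.

Take the face at the angle just before the first tree edge of the run, and the face at the angle just after the last. Draw a simple closed curve that leaves $v$ through the first angle, follows $T^*$ between the two faces, and returns through the second angle. It meets $T$ only at $v$, so it separates the run from the other components of $T-v$. It meets $H$ only at $v$ and in edges of $P_1\cup P_2$. This proves (2).

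*Step 2: cheap nested cycles.* Let $\mu$ be the least value of $\rho$ on the faces at $v$. For $0\le\tau<\mu$, consider the subgraph of $H^*$ induced by the faces with $\rho>\tau$. Let $\Phi(\tau)$ be its component containing the faces at $v$.

The faces outside $\Phi(\tau)$ also induce a connected subgraph. Those with $\rho\le\tau$ are joined to the root by $T^*$, and every other component of $\{\rho>\tau\}$ is adjacent to one of them. Thus the edges leaving $\Phi(\tau)$ form a minimal cut of $H^*$, which is a cycle $L(\tau)$ of $H$. It bounds a closed disc whose faces are those of $\Phi(\tau)$. Each of its edges separates a face with $\rho\le\tau$ from a face with $\rho>\tau$.

For $\theta\in[0,1)$ and any integer $j$, put $\tau_j=\theta+j-1$. Let $J$ be the number of indices $j\ge1$ with $\tau_j<\mu$. For $j\in[J]$, let $L_j=L(\tau_j)$, with disc $\Delta_j$. The discs decrease. A vertex on both $L_i$ and $L_j$, with $i<j$, would touch faces with $\rho\le\tau_i$ and $\rho>\tau_i+1$, contrary to (1). So the cycles are nested.

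If $\theta$ is uniformly random, an edge $e$ lies on some $L_j$ with probability at most $x_e$, because the values of $\rho$ on its two sides differ by at most $x_e$. Hence some $\theta$ gives $\sum_j\ell(L_j)\le\lambda$. We find one by trying the fractional parts of the values of $\rho$, which are the only points where the cycles change.

The function $\rho$ is non-decreasing along $P_1$ and $P_2$, and both paths end in $\Phi(\tau_j)$. Therefore
$$\text{a face on $P_1$ or $P_2$ lies in $\Phi(\tau_j)$ if and only if it has } \rho>\tau_j.\tag{3}$$
It follows that $L_j$ has exactly one edge on each path. It has no edge in $\mathcal A_v$, since all faces at $v$ lie in $\Phi(\tau_j)$.

*Step 3: the frame.* Let $p$ be the largest index for which $\Delta_p$ contains more than $N/2$ vertices, or $p=0$ if there is none. If $p\ge Q$, the cycles $L_{p-Q+1},\dots,L_p$ form the *outer* zone. If $p+Q\le J$, the cycles $L_{p+1},\dots,L_{p+Q}$ form the *inner* zone.

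Let $Z$ consist of $\mathcal A_v$ and those edges of $P_1\cup P_2$ whose two faces both have $\rho\in[\tau_{p-Q},\tau_{p+Q+1}]$. On each path these edges form a subpath of $x$-length at most $2Q+1$. This gives (F1) and $x(Z)\le4Q+4$, while Step 2 gives (F2).

For (F3), let $L_i$ and $L_j$ be the cycles chosen from the outer and inner zones, where these exist. Once the fringe of a cycle is deleted, every component is drawn within its disc or is disjoint from it. A component disjoint from $\Delta_i$ has fewer than $N/2$ vertices. A component within $\Delta_j$ has at most $N/2$.

Suppose that some other component contains an edge $e\in P_1\cup P_2$. We bound $\rho$ on the two faces of $e$.

- If the outer zone exists, then $e$ lies in $\Delta_i$, so one of its faces has $\rho>\tau_i$. By (1), both have $\rho\ge\tau_{p-Q}$. If it does not exist, the same bound holds because $\tau_{p-Q}<0$.
- If the inner zone exists, then $e$ avoids $\Delta_j$, so both faces have $\rho\le\tau_j\le\tau_{p+Q+1}$ by (3). If it does not exist, both have $\rho\le\mu+1\le\tau_{J+2}\le\tau_{p+Q+1}$.

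Thus $e\in Z$, although $Z$ was deleted. So the component has no edge of $\mathcal A_v\cup P_1\cup P_2$, and (2) bounds its size. ∎

### 4.2 Tightening the relaxation

Lemma 1 makes $Z$ small for one fractional point, but we need it to be small for the unknown route. If the route uses many edges of $Z$, that fact is a linear inequality, and we can add it to the relaxation.

**Lemma 2.** *We can compute in polynomial time at most $N|E(H)|+1$ $(Q,\lambda)$-frames with the following property. If $F\subseteq E(H)$ has maximum degree at most two and $\ell(F)\le\lambda$, then one of the frames has $|F\cap Z|\le4Q+4$.*

*Proof.* Start with $\Pi_0=P(H,\lambda)$. While $\Pi_t$ is non-empty, let $x^t$ be its point of least Euclidean norm. Apply Lemma 1 to $x^t$ to obtain a frame with edge set $Z_t$, and put
$$\Pi_{t+1}=\Pi_t\cap\{x:x(Z_t)\ge4Q+5\}.$$
A convex quadratic function can be minimised exactly over a rational polytope in polynomial time [14]. So it suffices to bound the number of steps, which we do with the usual perceptron-style potential.

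Since $x^{t+1}\in\Pi_t$, the choice of $x^t$ gives $\langle x^t,x^{t+1}-x^t\rangle\ge0$. Also $x^{t+1}(Z_t)-x^t(Z_t)\ge1$. Using the Cauchy–Schwarz inequality,
$$\|x^{t+1}\|^2\ge\|x^t\|^2+\|x^{t+1}-x^t\|^2\ge\|x^t\|^2+\frac1{|E(H)|}.$$
Every $x\in\Pi_0$ has $\|x\|^2\le\sum_ex_e\le N$. Hence the polytope becomes empty after at most $N|E(H)|+1$ steps.

The indicator vector of $F$ lies in $\Pi_0$, so it is removed at some step $t$. At that step, $|F\cap Z_t|\le4Q+4$. ∎

## 5 Algorithms

We first reroute a cycle so that it has few edges in some fringe. We then repeat this down a recursive decomposition, and search over the resulting cycles. The rerouting is needed only in the analysis. Throughout, let
$$h=222\lceil\log_2n\rceil+3.$$

### 5.1 Rerouting in a band

Let $L_1,\dots,L_h$ be nested cycles in a plane subgraph $H$ of $G$. Their *band* $B$ is the subgraph of $H$ drawn in $\Delta_1$ minus the interior of $\Delta_h$. We call the cycles its *layers*.

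The next proof takes its extremal choice from [1]. The use of exchanges among parallel segments to reach logarithmic depth follows [10]. Here both sides of the band must be preserved, and $G$ need not be planar.

**Lemma 3.** *Let $C$ be a cycle of $G$ with an edge outside $B$. Suppose that every vertex of $B$ incident with an edge of $C\setminus E(B)$ lies on $L_1$ or $L_h$. Then there are a cycle $C'$ and an index $j$ such that*

1. *$C'\setminus E(B)=C\setminus E(B)$ and $C'\subseteq C\cup L_1\cup\dots\cup L_h$;*
2. *at most four edges of $C'\setminus L_j$ have an end on $L_j$.*

*Proof.* Among the cycles with property 1, choose $C_0$ with the fewest edges off the layers. A *strand* is a component of the graph $C_0\cap B$. It is a path, possibly a single vertex, with its ends on $L_1\cup L_h$.

**Claim 1.** *Some layer meets at most two strands.*

*Proof.* Suppose that every layer meets at least three strands. A *visit* to $L_j$ is a component of $C_0\cap L_j$. It is a subpath of one strand. Consecutive visits around $L_j$ are joined by a subpath of $L_j$ with no edge or inner vertex on $C_0$, which we call a *link*. Every visit has two links.

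*(a) No link has both ends on the same strand.*

The part of the strand between the two ends would join different visits, so it would contain an edge off the layers. Replacing that part by the link would contradict the choice of $C_0$.

*(b) For distinct strands $\alpha,\beta,\gamma$, at most two layers have a visit of $\beta$ whose two links lead to $\alpha$ and $\gamma$.*

Suppose that three layers do. Contract the three visits to vertices $b_1,b_2,b_3$, and let their links end at $a_i\in\alpha$ and $c_i\in\gamma$. Each cycle built below expands to a cycle of $G$ by inserting subpaths of these visits, which adds only layer edges.

Orient $C_0$, and choose names so that it meets $\alpha,\beta,\gamma$ in this cyclic order, and $b_1,b_2,b_3$ in this order along $\beta$. Suppose that $a_i$ precedes $a_j$ along $\alpha$ for some $i<j$. Delete the stretches from $a_i$ to $a_j$ and from $b_i$ to $b_j$, and add the links $a_ib_i$ and $a_jb_j$. The result is a single cycle. The same exchange works if $c_i$ precedes $c_j$ along $\gamma$ for some $i<j$.

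In the remaining case, the cyclic order on $C_0$ is
$$a_3,a_2,a_1,\ b_1,b_2,b_3,\ c_3,c_2,c_1.$$
Writing $\leadsto$ for a forward stretch of $C_0$ and $\to$ for a link, take the cycle
$$a_2\leadsto b_1\to c_1\leadsto a_3\to b_3\leadsto c_2\to b_2\to a_2.$$

In every case the new cycle keeps all edges outside the three strands and gains only layer edges. It loses a stretch of $\beta$ between two different layers, and such a stretch contains an edge off the layers. This contradicts the choice of $C_0$.

For $1<j<h$, call a visit to $L_j$ a *crossing* if the strand arrives from one side of $L_j$ and leaves on the other. Call a strand *exceptional* if it has a crossing whose two links lead to the same strand.

*(c) At most two strands are exceptional.*

Let $V$ be a crossing of $\beta$ whose two links lead to $\alpha$. By (a), $\alpha\ne\beta$. The visit $V$, its two links and a subpath of $\alpha$ form a cycle $\Gamma$ of $B$. This cycle meets $\beta$ exactly in $V$ and meets no third strand. Near $V$ it coincides with the layer, so $\beta$ crosses $\Gamma$ there. The ends of $\beta$ therefore lie on opposite sides of $\Gamma$.

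The open region outside $\Delta_1$ avoids $\Gamma$, so all vertices of $L_1$ not on $\Gamma$ lie on one side of $\Gamma$. The same holds for $L_h$, using the interior of $\Delta_h$. Hence $\beta$ has one end on $L_1$ and one on $L_h$, and these two sides are different. Every strand with an end on each of $L_1$ and $L_h$ must then meet $\Gamma$, so it is $\alpha$ or $\beta$. The same argument shows that every exceptional strand has an end on each, which proves (c).

*(d) Counting.*

For $2\le j\le(h+1)/2$, let $y_j\ge3$ be the number of strands meeting $L_j\cup\dots\cup L_{h+1-j}$. Form a simple graph on these strands, in which two are adjacent if a link joins them. It is a minor of $B$, so it is planar and its degrees sum to at most $6y_j-12$.

Suppose that $j+111\le(h+1)/2$, and take a non-exceptional strand counted by $y_{j+111}$. If it has an end on $L_1$, it has a crossing on each of $L_j,\dots,L_{j+110}$. Otherwise it has an end on $L_h$, and a crossing on each of $L_{h-109-j},\dots,L_{h+1-j}$.

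Each of these 111 crossings gives a pair of distinct neighbours of the strand. By (b), no pair occurs three times. Since $2\binom{11}{2}=110$, the strand has at least 12 neighbours. By (c), we obtain $12(y_{j+111}-2)\le6y_j-12$, that is,
$$y_{j+111}-2\le\tfrac12(y_j-2).$$
Start from $y_2\le n$ and apply this $\lceil\log_2n\rceil$ times. We reach $y_{(h+1)/2}<3$, a contradiction. ∎

Let $L$ be a layer that meets at most two strands. From each of these strands, delete the edges and inner vertices of the stretch between its first and last vertices on $L$. What remains of $C_0$ meets $L$ only in those first and last vertices, and at most four of its edges touch $L$. We close it up along $L$.

- If nothing was deleted, it is already a cycle.
- If one stretch was deleted, a path remains. Its ends are on $L$, and it has at most one other vertex on $L$. Add an arc of $L$ between the ends that avoids this vertex.
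- If two stretches were deleted, two disjoint paths remain. Their four ends cut $L$ into four arcs. The two pairs of opposite arcs pair up the ends in two different ways, so at least one differs from the pairing given by the paths. Adding that pair of arcs gives a single cycle.

The resulting cycle has properties 1 and 2. ∎

### 5.2 Light cycles

Fix a drawing of $G-U$ on the sphere, lengths $\ell:E(G)\to\mathbb N$ and a precision $\eta\in(0,1]$. Set
$$D=\lceil\log_{3/2}n\rceil,\qquad M=2k+5D,\qquad \sigma=2M+\lceil8D/\eta\rceil,$$
$$Q=\sigma h,\qquad K=4Q+4h+12=O\big((k+\eta^{-1}\log n)\log n\big).$$

Let $H$ be a connected subgraph of $G-U$ with at least two vertices. For each $\lambda\in\{0,\dots,\ell(E(H))\}$, compute the frames of Lemma 2, breaking ties by a fixed rule. A *candidate cut* of $H$ is the set $Z$ of one of these frames, together with the fringe of one cycle from each of its zones.

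The candidate cuts can be listed in time polynomial in $n$ and $\ell(E(G))$. Each is a union of at most five seams. Deleting one leaves components with at most two thirds of the vertices of $H$.

**Definition 4.** A *decomposition* is built as follows. The components of $G-U$ are the *pieces* of depth zero. For each piece $H$ with at least two vertices we choose a candidate cut $S$, and the components of $H-S$ become pieces of the next depth. A cycle is *light* if, in some decomposition, it has at most $K$ edges in every chosen cut.

Pieces of equal depth are vertex-disjoint, and pieces of depth $D$ are single vertices. Given a cycle, a *terminal* of $H$ is a vertex of $H$ incident with an edge of the cycle outside $E(H)$.

**Theorem 3.** *For every cycle $C$ that meets $U$, there is a light cycle $C'$ with the same edges incident with $U$ such that*
$$\ell(C\,\triangle\,C')\le\eta\,\ell(C).$$

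*Proof.* We choose the cuts one depth at a time, and construct cycles $C=C_0,C_1,\dots,C_D$. We maintain three properties.

1. $C_i$ and $C$ have the same edges incident with $U$.
2. $C_i$ has at most $K$ edges in each cut chosen at depth less than $i$.
3. For each piece $H$ of depth $i$, the terminals of $H$ with respect to $C_i$ lie on the boundaries of at most $2k+5i$ faces of $H$.

They hold for $i=0$, because $C$ has at most $2k$ edges incident with $U$.

Consider a piece $H$ of depth $i<D$ with at least two vertices. We will change only edges of $H$. This does not affect the edges at $U$, the earlier cuts, the other pieces of depth $i$, or the terminals of any piece of depth $i$. So we may treat these pieces one after another.

*Choosing the bands.* Put $\lambda=\ell(C_i\cap E(H))$. Lemma 2 provides a $(Q,\lambda)$-frame with $|C_i\cap Z|\le4Q+4$. Split each zone into $\sigma$ groups of $h$ consecutive cycles. The bands of all these groups are pairwise vertex-disjoint.

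A face of $H$ lies between two consecutive cycles of a zone, outside the first, or inside the last. Its boundary therefore meets at most two bands of that zone. By property 3, at least $\sigma-2M\ge8D/\eta$ bands of each zone contain no terminal.

Define the *price* of a band $B$ as $\ell(C_i\cap E(B))$ plus the total length of its layers. By (F2), the prices sum to at most $2\lambda$. So each zone has a terminal-free band of price at most $\eta\lambda/(4D)$, and we select one.

*Choosing the cut.* Lemma 3 applies to each selected band $B$. The cycle has an edge outside $B$, because it meets $U$. As $B$ has no terminal, any edge of the cycle outside $B$ with an end in $B$ belongs to $H$. By planarity, that end is on the first or last layer.

Apply Lemma 3 to the selected bands in turn. They are vertex-disjoint, so neither application disturbs the other. The edges added or removed have total length at most the sum of the prices, which is at most $\eta\lambda/(2D)$.

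Each application gives a layer whose fringe contains at most four edges of the new cycle. Let $S$ be the candidate cut formed by $Z$ and these fringes. Every added edge lies on one of at most $2h$ layers, and each layer has at most two edges in $Z$. Thus the new cycle has at most $(4Q+4)+4h+8=K$ edges in $S$.

*Locating the new terminals.* Let $H'$ be a component of $H-S$. Each of its terminals is a terminal of $H$ or an end of an edge of $S$. Every face of $H$ is contained in a face of $H'$, so $2k+5i$ faces of $H'$ account for the first kind.

For the second kind, take one of the at most five non-empty seams that make up $S$. The interiors of its edges, together with the faces of $H$ that they border, form a connected set disjoint from $H'$. This set lies in one face of $H'$, and the boundary of that face contains every end in $H'$ of an edge of the seam. So five more faces suffice, and property 3 is maintained.

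*Summing the changes.* Let $C_{i+1}$ be the cycle obtained after treating all pieces of depth $i$. These pieces are disjoint, so
$$\ell(C_i\,\triangle\,C_{i+1})\le\frac{\eta}{2D}\,\ell(C_i).$$
We deduce by induction that $\ell(C\,\triangle\,C_i)\le(i\eta/D)\,\ell(C)$. Indeed, this bound gives $\ell(C_i)\le2\ell(C)$, and hence the bound for $i+1$. Take $C'=C_D$. ∎

### 5.3 Dynamic programme

Let $g=(g_1,\dots,g_d)$ with $g_i:E(G)\to\mathbb N$, and define light cycles using $\ell=\sum_ig_i$.

For a vertex set $X$, an *$X$-forest* is an edge set $F$ that forms vertex-disjoint paths with all their ends in $X$. Its *$X$-signature* records the degree in $F$ of each vertex of $X$, the pairs of path ends, and the vector $g(F)$. Algorithm 1 keeps one forest for each signature.

---

**Algorithm 1:** Search over light cycles

**Merge**$(F_0,G',X)$:

1. Set $\mathcal F=\{F_0\}$.
2. For each component $H$ of $G'$ in turn, form all unions of a member of $\mathcal F$ with a member of **Table**$(H,X\cap V(H))$. Replace $\mathcal F$ by those unions that are $X$-forests, keeping one per $X$-signature.
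3. Return $\mathcal F$.

**Table**$(H,X)$:

1. If $H$ is a single vertex, return $\{\emptyset\}$.
2. For each candidate cut $S$ of $H$, and each set $F_0\subseteq S$ of at most $K$ edges that forms vertex-disjoint paths, call **Merge**$(F_0,H-S,X\cup V(F_0))$.
3. Return the $X$-forests found, keeping one per $X$-signature.

**Main:** For each set $F_U$ of at most $2k$ edges incident with $U$, and each $F$ in **Merge**$(\emptyset,G-U,V(F_U))$, output $F_U\cup F$ if it is a cycle visiting all of $R$.

---

**Lemma 4.** *For every light cycle $C$ visiting all of $R$, Algorithm 1 outputs a cycle $C'$ visiting all of $R$ with $g(C')=g(C)$. If $\ell(E(G))\le n^{O(1)}$, it runs in time $n^{O(KD+d)}$.*

*Proof.* Suppose that two $X$-forests share no edge, and share vertices only in $X$. Their signatures then determine whether their union is an $X$-forest and, if so, its signature. Also, for $X_0\subseteq X$, the $X$-signature of a forest determines whether it is an $X_0$-forest and, if so, its $X_0$-signature.

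Fix a decomposition in which $C$ is light. Let $H$ be a piece and let $X\subseteq V(H)$ contain its terminals. Since $C$ meets $U$, the set $C\cap E(H)$ is an $X$-forest. We show by induction on $|V(H)|$ that **Table**$(H,X)$ contains a forest with the same signature.

This is clear for a single vertex. Otherwise, consider the call made with the chosen cut $S$ and with $F_0=C\cap S$. The set $X\cup V(F_0)$ contains the terminals of every component of $H-S$, so the induction hypothesis applies to each component. After every round of **Merge**, the list therefore contains a forest with the same signature as the union of $F_0$ and the parts of $C$ in the components treated so far. After the last round, that union is $C\cap E(H)$.

Now let $F_U$ be the set of edges of $C$ incident with $U$. The same argument shows that **Main** finds a forest $F$ with the $V(F_U)$-signature of $C\setminus F_U$. Then $F_U\cup F$ is a cycle with value $g(C)$. It visits all of $R$, since $R\subseteq U$.

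Every set $X$ has size at most $t=4k+2KD=O(KD)$. So there are at most $(n+2)^t\,n^{O(d)}$ signatures. Each call to **Table** makes $n^{O(K)}$ recursive calls, and the recursion has depth at most $D$. The time bound follows. ∎

### 5.4 Rounding

*Proof of Theorem 1.* If $d/\varepsilon>n$, we can list all cycles within the stated time. Assume that $d/\varepsilon\le n$, and put $\Lambda=\lceil4n/\varepsilon\rceil$ and $\eta=\varepsilon/(4d)$.

We try every vector $(m_1,\dots,m_d)$ with
$$m_i\in\{2^jf_i(e):e\in E(G),\ 0\le j\le\lceil\log_2n\rceil\}.$$
There are $n^{O(d)}$ such vectors. For each one, delete the edges with $f_i(e)>m_i$ for some $i$. On the remaining edges set $g_i(e)=\lfloor\Lambda f_i(e)/m_i\rfloor$, or $g_i(e)=0$ if $m_i=0$. Run Algorithm 1 and add its output to the list.

Each edge has $\ell(e)\le d\Lambda=n^{O(1)}$, and $KD=O((k+d\varepsilon^{-1}\log n)\log^2n)$. So Lemma 4 gives the stated running time.

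Let $C$ be a cycle visiting all of $R$. The value $f_i(C)$ lies between the largest value of $f_i$ on an edge of $C$ and $n$ times that value. Hence one of the vectors satisfies $f_i(C)\le m_i\le2f_i(C)$ for all $i$. For this vector no edge of $C$ is deleted, and $\ell(C)\le d\Lambda$. By Theorem 3 and Lemma 4, the algorithm outputs a cycle $C'$ with
$$|g_i(C')-g_i(C)|\le\eta d\Lambda=\varepsilon\Lambda/4\qquad\text{for all }i.$$

If $m_i=0$, then $f_i(C')=f_i(C)=0$. Otherwise, every cycle $F$ of the remaining graph satisfies
$$0\le\Lambda f_i(F)/m_i-g_i(F)\le n\le\varepsilon\Lambda/4.$$
Combining the two bounds gives $|f_i(C')-f_i(C)|\le\varepsilon m_i/2\le\varepsilon f_i(C)$. ∎

## 6 Applications

The following are direct uses of Theorem 1. For fixed $\varepsilon$, each takes quasi-polynomial time on a planar graph, provided that the numbers of criteria, waypoints and added non-planar edges are polylogarithmic.

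**Bridges and waypoints:** Suppose we are given $b$ edges, such as bridges and tunnels, whose removal makes the network planar, and $q$ vertices that the route must visit. Let $R$ contain the origin and these vertices. Let $U$ contain $R$ and one end of each of the $b$ edges. The guarantee of Corollary 1 then holds, relative to the best route through the waypoints, in time $n^{O((b+q+\varepsilon^{-1}\log n)\log^2n)}$.

**Several pollutants and uncertain forecasts:** Both are raised as future work in [18]. Let $c_1,\dots,c_r$ be the costs for different pollutants or forecast scenarios, and use the criteria $w,c_1,\dots,c_r$. Every weight-feasible cycle is then matched, within a factor $1+\varepsilon$ in all costs at once, by a listed cycle in the widened window. In particular, we can minimise the worst-case exposure $\max_ic_i(C)$ with the guarantee of Corollary 1.

**Tours with profits:** Given profits $p:V(G)\to\mathbb N$, set $f(uv)=p(u)+p(v)$. On a cycle, $f$ is twice the profit collected. For the non-metric quota problem on simple cycles studied in [19], we obtain on every feasible instance a cycle of cost at most $(1+\varepsilon)\mathrm{OPT}$ that collects at least a $1-\varepsilon$ fraction of the quota. For orienteering on simple cycles, we collect at least a $1-\varepsilon$ fraction of the optimal profit while exceeding the budget by a factor of at most $1+\varepsilon$.

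**Paths:** To route from $s$ to a different vertex $t$, add a vertex adjacent to both, give its two edges value zero in every criterion, and place it in $R$ and $U$. Cycles through the new vertex correspond to simple $s$–$t$ paths. So Theorem 1 and Corollary 1 also hold for simple paths with prescribed ends.

## 7 Final remarks

We have given a quasi-polynomial bicriteria approximation scheme for CLC on undirected planar graphs, and on graphs made planar by deleting a given set of polylogarithmically many vertices. On such networks, the inapproximability of the problem comes from insisting on the exact window. Neither non-metric costs nor the ban on repeated vertices prevents a guarantee.

The exponent is far too large for practical use, and we report no experiments. We leave open whether Corollary 1 holds in polynomial time for fixed $\varepsilon$, whether the factor $1+\varepsilon$ in the cost can be removed, and whether the scheme extends to one-way streets.
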